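# Quantum equilibrium payoffs in finite games

Claude

*Autonomous unpublished manuscript*

**Abstract.** The players of a finite game with incomplete information may coordinate by measuring a shared quantum state. We determine the resulting sets of equilibrium payoffs: they are exactly the nonempty bounded convex analytic subsets of $\mathbb R^n$. All of them arise in games whose size depends only on $n$. For two players, we characterize jointly the sets of Nash, correlated and quantum equilibrium payoffs. We do the same for limits of finite-dimensional approximate equilibria and for commuting-operator equilibria. An approximate version holds on an open set of games.

## 1 Introduction

The correlated equilibrium payoffs of a finite game form a polytope (Aumann, 1974), and Lehrer, Solan and Viossat (2011) proved that every polytope occurs. For two players, they also found all possible pairs of Nash and correlated equilibrium payoff sets: a nonempty finite union of rectangles $U$ and a polytope $P\supset U$. When the players have private information, a correlation device can achieve more if its signals are quantum systems, because each player may choose his measurement according to his type. This leads to quantum equilibria (La Mura, 2005; Auletta et al., 2021). We solve the characterization problem for these equilibria.

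We show that a subset of $\mathbb R^n$ is the set of quantum equilibrium payoffs of an $n$-player game if and only if it is nonempty, bounded, convex and analytic. Every convex body qualifies, and so does an open disc together with any Borel subset of its boundary. Moreover, the numbers of types and actions can be bounded in terms of $n$ alone. This has no classical counterpart, since a game of given size has a bounded number of extreme correlated equilibria.

For two players, any such set $K$ can be prescribed together with $U$ and $P$, provided that $U\subset P\subset K$. Two other standard models of entanglement give compact convex payoff sets, and these too are constrained only by inclusion. The last section deals with perturbations of the payoffs.

Earlier characterizations concern Nash payoffs. With three or more players, these form an arbitrary nonempty compact semi-algebraic set (Vigeral, preprint; see also Levy, 2016, and Vigeral and Viossat, 2016). Work on quantum equilibria has mostly separated them from other notions in particular games (Brunner and Linden, 2013; Auletta et al., 2021; Abbott et al., 2024; Wang et al., 2026).

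Incentives aside, the set of quantum behaviors is known to be irregular. It is not closed (Slofstra, 2019), some of its points require infinite dimension (Coladangelo and Stark, 2018), and membership in its closure is undecidable for fixed numbers of types and actions (Fu et al., 2021). Our main tool, Lemma 3, is a universality theorem for this set: every nonempty bounded convex analytic subset of $\mathbb R^n$ is a linear image of one of its exposed faces, in a size depending only on $n$.

*Notations and definitions*: a game has $n\ge2$ players, finite type sets $T_i$, finite action sets $S_i$, a prior $\pi$ on $T=\times_iT_i$, and payoff functions $u_i:T\times S\to\mathbb R$, where $S=\times_iS_i$. A *behavior* $p$ gives a distribution $p(\cdot|t)$ on $S$ for each $t\in T$. We write $\mathbb E_p$ for the expectation under $\pi(t)p(a|t)$. Payoffs are evaluated ex ante. The sets of Nash and correlated equilibrium payoffs of the strategic form of $G$ are denoted by $NEP(G)$ and $CEP(G)$.

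A *quantum device* consists of separable Hilbert spaces $H_1,\dots,H_n$ and a density operator $\rho$ on their tensor product. A strategy of player $i$ chooses for each type a *measurement*, that is, positive operators $M_i(a_i|t_i)$ on $H_i$, $a_i\in S_i$, with sum $1$. The induced behavior is
$$p(a|t)=\operatorname{tr}\big(\rho\, M_1(a_1|t_1)\otimes\dots\otimes M_n(a_n|t_n)\big).$$
A *commuting device* consists of a unit vector $\psi$ in a Hilbert space and $n$ pairwise commuting von Neumann algebras on this space. Player $i$ takes his measurements in the $i$-th algebra, and $p(a|t)=\langle\prod_iM_i(a_i|t_i)\rangle$, where $\langle Y\rangle=\langle\psi,Y\psi\rangle$.

Given a device, a strategy profile is an $\epsilon$-equilibrium if no player gains more than $\epsilon$ by changing his measurements. It is an equilibrium if this holds for $\epsilon=0$. We consider three sets:

- $QEP(G)$, the equilibrium payoffs with quantum devices;
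- $LEP(G)$, the limits as $\epsilon\to0$ of $\epsilon$-equilibrium payoffs with finite-dimensional quantum devices;
- $OEP(G)$, the equilibrium payoffs with commuting devices.

A two-player behavior is *local* if it is induced by a lottery over pure strategy profiles. It is *quantum* or *commuting* if it is induced by a device of that kind. We use the following standard facts (see Fritz, 2012). These three classes are convex and increasing, and the last one is closed. Each is preserved when the players use two devices side by side and process their types and outcomes privately. Every quantum or commuting behavior is induced by a device of the same kind with a pure state and with measurements consisting of projections.

A *rectangle* is a product of two nonempty compact intervals. A set is *analytic* if it is a continuous image of a Polish space.

## 2 Main results

The necessary conditions come first. They are proved in Appendix B.

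**Proposition 1.** *In every game, $NEP\subset CEP\subset QEP\subset LEP\subset OEP$. The set $QEP$ is nonempty, bounded, convex and analytic. The sets $LEP$ and $OEP$ are compact and convex.*

**Theorem 2.** *A set $K\subset\mathbb R^n$ equals $QEP(G)$ for some $n$-player game $G$ if and only if it is nonempty, bounded, convex and analytic. The game may be chosen with independent uniform types, and with numbers of types and actions bounded by a function of $n$. If $K$ is compact, one may also require $LEP(G)=OEP(G)=K$.*

The proof rests on two lemmas. From now on, priors are uniform and players $3,\dots,n$ have one type and one action.

**Lemma 3.** *Let $K\subset\mathbb R^n$ be nonempty, bounded, convex and analytic. There exist sets $T_1,T_2,S_1,S_2$ of sizes bounded by a function of $n$, a loss function $\ell:T\times S\to\mathbb R$, and maps $g^i:T_i\times S_i\to\mathbb R^n$, $i=1,2$, with the following properties.*

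*(a) $\mathbb E_p\ell\ge0$ for every commuting behavior $p$, with strict inequality if $p$ is local.*

*(b) If $p$ is quantum and $\mathbb E_p\ell=0$, then $\mathbb E_pg^1=\mathbb E_pg^2\in K$. If $K$ is compact, the same holds for commuting $p$.*

*(c) For every $y\in K$, there are a quantum device and measurements such that $\mathbb E\ell=0$, $\mathbb Eg^1=\mathbb Eg^2=y$, and*
$$\sum_{t_2,a_2}\ell(t,a)\,M_2(a_2|t_2)\ge0\qquad\text{for all }t_1,a_1.\tag{1}$$

The proof is in Appendix A. It stores a description of $K$ in the digits of one real number, which a fixed piecewise affine map reads. Zero loss forces the shared state to carry entire orbits of this map.

Lemma 3 describes the minimizers of a loss, whereas a game may have many other equilibria. To remove them we use a safe action, as Lehrer, Solan and Viossat do.

Fix $T_1$ and $T_2$. A *block* consists of action sets for players 1 and 2, real functions $v_1,v_2$ of types and actions, and a *prize* $g=(g_1,\dots,g_n)$. The function $g_1$ depends only on $(t_2,a_2)$, and $g_2,\dots,g_n$ depend only on $(t_1,a_1)$. Thus no player affects his own expected prize. We require that the maximum of $\mathbb E_p(v_1+v_2)$ over commuting behaviors be $0$, and we call the maximizers *tight*.

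Given a device, classical or not, a profile in the block is *stable* if $\mathbb Ev_1=\mathbb Ev_2=0$ and no player $i$ can obtain $\mathbb Ev_i>0$ by deviating, even when he is offered an extra action that always gives $v_i=0$.

Consider blocks $0,\dots,r$, with $v_1=v_2=0$ in block $0$, and a number $N>0$. The *glued game* has as action sets the disjoint unions of those of the blocks. If both players choose the same block, $v_i$ is as in that block. Otherwise, $v_i=0$ if player $i$ chooses block $0$, and $v_i=-N$ if he does not. The payoffs are $u_i=v_i+g_i$ for $i\le2$, and $u_i=g_i$ for $i\geq3$.

Blocks with different type sets can also be glued. Give each player one independent type per block, and let each block ignore the other coordinates. Averaging over these coordinates preserves the class of a behavior, and stable profiles remain stable.

**Lemma 4.** *For $N$ large enough, the glued game has the following properties.*

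*(a) A stable profile of a block is an equilibrium, with payoff $\mathbb Eg$.*

*(b) Let $p$ be a commuting behavior with $\mathbb E_pv_1\ge0$ and $\mathbb E_pv_2\ge0$. Then both expectations vanish, and $p$ is a convex combination $\sum_m\lambda_mp^m$, where $p^m$ is a tight behavior of block $m$. In particular, its payoff is $\sum_m\lambda_m\mathbb E_{p^m}g$. If $p$ is local, quantum, or a limit of quantum behaviors, so is each $p^m$ with $\lambda_m>0$.*

*(c) The hypothesis of (b) holds for all equilibrium behaviors, and for all limits of $\epsilon$-equilibrium behaviors as $\epsilon\to0$.*

**Proof.** Leaving the opponent's block gives $v_i\le0$, which proves (a). Any action of block $0$ guarantees $v_i=0$, which proves (c).

For (b), let $\delta$ be the probability that the players choose different blocks. The constants in $O(\cdot)$ below depend on the blocks, but not on $p$ or $N$. Let $\lambda_m(t)$ be the probability that both choose block $m$, given $t$. It is within $O(\delta)$ of the probability that player 1 does so, which depends only on $t_1$. The same holds for player 2. Hence $\lambda_m(t)=\lambda_m+O(\delta)$, where $\lambda_m=\lambda_m(t^0)$ for a fixed $t^0$.

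Let $q$ be a tight behavior of block $m$. Let the players run $p$ and $q$ independently. Each keeps his action from $p$ if it lies in block $m$, and uses his action from $q$ otherwise. This gives a commuting behavior of block $m$, equal to
$$p(a|t)+(1-\lambda_m)q(a|t)+O(\delta).$$
Under it, $v_1+v_2$ has nonpositive expectation. Since $q$ is tight, the contribution of block $m$ to $\mathbb E_p(v_1+v_2)$ is at most $O(\delta)$. When the players choose different blocks, $v_1+v_2\le-N$. Therefore
$$0\le\mathbb E_p(v_1+v_2)\le(c-N)\delta$$
for a constant $c$. Taking $N>c$ gives $\delta=0$ and $\mathbb E_pv_1=\mathbb E_pv_2=0$. So $p=\sum_m\lambda_mp^m$, where $p^m$ is $p$ conditioned on block $m$.

We now identify the class of $p^m$. If $p$ is local, each pure profile in its decomposition stays in a single block, so $p^m$ is local.

For the other classes, represent any behavior by a unit vector $\psi$ and projections. Let $E_i(t_i)$ be the sum of the projections of type $t_i$ for the actions of block $m$. Then $\|(E_1(t_1)-E_2(t_2))\psi\|^2=O(\delta)$. Thus $\phi=E_1(t_1^0)\psi$ is within $O(\sqrt\delta)$ of $E_1(t_1)E_2(t_2)\psi$ for every $t$. When $\delta=0$, the state $\phi/\|\phi\|$ induces $p^m$. This settles the quantum and commuting cases (compare Coladangelo and Stark, 2018, Lemma 6). For a limit of quantum behaviors, apply the same construction along the sequence, replacing actions outside block $m$ by a fixed action inside it.

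Finally, the numbers $\mathbb E_{p^m}(v_1+v_2)$ are nonpositive and average to $0$. So each $p^m$ with $\lambda_m>0$ is tight. ∎

**Proof of Theorem 2.** Necessity follows from Proposition 1. Conversely, use Lemma 3 to define the *$K$-block*:
$$v_1=-\ell,\qquad v_2=0,\qquad g_1=g^2_1,\qquad g_i=g^1_i\quad(i\ge2).$$
The profiles of Lemma 3(c) are stable. Indeed, by (1), each type and action of player 1 contributes a nonnegative amount to $\mathbb E\ell$, whatever measurements he uses.

Glue the $K$-block to a block $0$ with one action per player and a constant prize in $K$. By Lemma 4(a), $K\subset QEP$. By Lemma 4(b,c), Lemma 3(b) and convexity, $QEP\subset K$. If $K$ is compact, the same argument gives $OEP\subset K$. ∎

With two players, the classical equilibrium payoffs can be prescribed at the same time.

**Theorem 5.** *Let $U,P,K,K'$ be subsets of $\mathbb R^2$.*

*(i) There is a two-player game with $(NEP,CEP,QEP)=(U,P,K)$ if and only if $U$ is a nonempty finite union of rectangles, $P$ is a polytope, $K$ is bounded, convex and analytic, and $U\subset P\subset K$.*

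*(ii) There is a two-player game with $(NEP,CEP,LEP,OEP)=(U,P,K,K')$ if and only if $U$ and $P$ are as in (i), $K$ and $K'$ are compact and convex, and $U\subset P\subset K\subset K'$. One may then also require $QEP=K$.*

**Proof.** The conditions on $U$ and $P$ hold in every bimatrix game (Lehrer et al., 2011). The other conditions are necessary by Proposition 1.

(i) We glue the $K$-block with blocks of two other kinds.

For each rectangle $[a,b]\times[c,d]$ of $U$, take a block with $v_1=v_2=0$, in which player 2 chooses $g_1\in\{a,b\}$ and player 1 chooses $g_2\in\{c,d\}$. All its profiles are stable. Their expected prizes lie in the rectangle, and independent mixed strategies yield all of it. One of these blocks serves as block $0$.

For each vertex $y$ of $P$, take the cyclic block of Lehrer et al. (2011), normalized so that $g=y$ and, for all types,
$$(v_1,v_2)=\begin{pmatrix}-2,-2&1,-1&-1,1\\-1,1&-2,-2&1,-1\\1,-1&-1,1&-2,-2\end{pmatrix}.$$
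Recommending a uniformly drawn off-diagonal cell is stable: obedience gives $0$, and the two deviations give $-1/2$ and $-3/2$.

Lemma 4(a) and convexity give $U\subset NEP$, $P\subset CEP$ and $K\subset QEP$. Lemma 4(b,c) gives $QEP\subset K$. It also gives $CEP\subset P$, because no local behavior is tight in the $K$-block.

In a Nash equilibrium, the actions are independent and always lie in the same block. Hence only one block is used, and it is not the $K$-block. Suppose that it is cyclic. By tightness, the two action distributions have disjoint supports, so one player uses a single action. His opponent $i$ can then obtain $v_i=1$, whereas $\mathbb Ev_i=0$ in equilibrium. The block is therefore a rectangle block, and $NEP=U$.

(ii) We use the following theorem of Ji et al. (2020): some finite two-player nonlocal game is won with probability $1$ by a commuting behavior, while its winning probability over quantum behaviors is bounded away from $1$. Write its losing probability as $\mathbb E\ell'$ under uniform types, with $\ell'\ge0$.

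Add to the blocks of (i) a block in which this game and the $K'$-block are played side by side, with $\ell'$ subtracted from $v_1$. Its tight behaviors have expected prizes in $K'$, and none of them is a limit of quantum behaviors. For $y\in K'$, take the tensor product of the profile of Lemma 3(c) and a winning commuting profile. It has prize $y$, and it is stable because adding $\ell'\geq0$ to the loss preserves (1).

By Lemma 4, the new block does not change $NEP$, $CEP$ or $QEP$, and is not used in $LEP$. The compact case of Lemma 3(b) now gives $LEP=K$ and $OEP=K'$. ∎

Apart from the Nash case, the only deviation used to exclude equilibria is the safe action. The games above therefore keep the same quantum equilibrium payoffs if the players can only query the device as a black box, as in Abbott et al. (2024).

Two questions are left open. We do not characterize the payoffs of *exact* equilibria with finite-dimensional devices. Nor do we determine which pairs $(QEP,LEP)$ occur when $QEP$ is not closed.

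## 3 Genericity

Our games depend on every digit of a real parameter, and their equilibria rely on exact indifferences. An approximate version of the results nevertheless holds on an open set of payoff functions. As in Lehrer et al. (2011), we take $U$ finite and measure closeness by the Hausdorff distance.

**Proposition 6.** *Let $U\subset P\subset K\subset\mathbb R^n$, with $U$ nonempty and finite, $P$ a polytope, and $K$ compact and convex. Let $\epsilon>0$. There is a nonempty open set of $n$-player games in which $NEP$ is $\epsilon$-close to $U$, $CEP$ is $\epsilon$-close to $P$, and $QEP$, $LEP$ and $OEP$ are $\epsilon$-close to $K$.*

**Proof.** By approximation, we may assume that $K$ is a polytope. Give players 1 and 2 two types each. Glue a one-action block with $v_1=v_2=0$ for each point of $U$, a cyclic block for each vertex of $P$, and a two-action block for each vertex $y$ of $K$. In the latter, $g=y$, $v_2=0$ and $v_1=-\ell$, where $\ell$ is the loss (4) of Lemma 9 in the appendix. As in Theorem 5, the resulting game $\Gamma_0$ has $NEP=U$, $CEP=P$ and $QEP=OEP=K$.

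Consider equilibrium behaviors of games converging to $\Gamma_0$. Any limit point satisfies the hypothesis of Lemma 4(b). It is local if the equilibria are correlated, and Nash if they are Nash. Hence, in a neighborhood of $\Gamma_0$, the sets $NEP$, $CEP$ and $OEP$ lie in the $\epsilon$-neighborhoods of $U$, $P$ and $K$.

For small $\alpha>0$, define $\Gamma_\alpha$ in this neighborhood by two changes. Playing block $0$ against another block now gives $v_i=-\alpha$. In the two-action blocks, $v_2=-\alpha^2\ell$. The equilibria yielding the points of $U$ and the vertices of $P$ become strict, so they persist near $\Gamma_\alpha$. By convexity, it remains to show that each two-action block still carries a quantum equilibrium with payoff near its prize.

Fix the state $\psi_0$ of Lemma 9. Let type $t\in\{0,1\}$ of player 1 measure $\cos(s_t)Z+\sin(s_t)X$, and use angles $r_t$ in the same way for player 2. With $\sigma=\sqrt8/3$,
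$$\mathbb E\ell=6-\tfrac13\cos s_0-\tfrac{\sqrt{17}}2\sum_{t,t'}(-1)^{tt'}(\cos s_t\cos r_{t'}+\sigma\sin s_t\sin r_{t'}).$$
This attains its minimum $0$ at $s=(0,\pi/2)$, $r=(\arctan\sigma,-\arctan\sigma)$. Its Hessian there is the positive definite form
$$\tfrac13\dot s_0^2+\tfrac32\sum_t\big[(\dot s_0-\sigma\dot r_t)^2+(\sigma\dot s_1-\dot r_t)^2\big].$$
By the implicit function theorem, the four first-order conditions of the players in their own angles have a nearby solution in every game near $\Gamma_\alpha$.

We check that this solution is an equilibrium. Conditional on his type, a player's payoff from a measurement $M$ is $\sum_a\operatorname{tr}(M(a)R_a)$. The $R_a$ are real symmetric $2\times2$ matrices, continuous in the game and in the opponent's angles. Let $\pm$ be the two actions of the block, and let $\rho_0=\operatorname{diag}(2/3,1/3)$.

In $\Gamma_\alpha$, at the minimizer above, $R_+-R_-$ is a positive multiple of $\rho_0^{1/2}Y\rho_0^{1/2}$, with $Y$ one of $1+3Z$, $X$, $Z\pm X$. It has eigenvalues of both signs. Hence, here and nearby, the unique best reply within the block is given by the two spectral projections of $R_+-R_-$. The payoff is a nonconstant sinusoid in the angle, so our nearby critical point is this best reply. Its payoff is $\operatorname{tr}R$, where
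$$R=\tfrac12\big(R_++R_-+|R_+-R_-|\big)\ge R_\pm.$$

It is a best reply among all measurements if $R\ge R_a$ for every other action $a$. To check this in $\Gamma_\alpha$, we may ignore the prizes, which add the same matrix to all $R_a$. Then $R=0$ for player 1, by (1) and $\mathbb E\ell=0$, and $R=O(\alpha^2)$ for player 2. For actions outside the block, $R_a\le-\alpha\rho_0$. So $R-R_a$ is positive definite for small $\alpha$, and remains so near $\Gamma_\alpha$. ∎

## Appendix A. Proof of Lemma 3

After a homothety and a translation, which can be undone in $g^1$ and $g^2$, we assume that $K\subset[\frac1{3n},\frac1{2n}]^n$. We describe $K$ first by sequences, then by random vectors, and finally by behaviors.

### A.1 Sequences

Consider sequences $\omega=(\kappa_j,d_j)_{j\ge0}$ in the alphabet $\Lambda=\{\frac12,2\}\times\{0,1\}^n$. If $K$ is compact, we use instead $\Lambda=\{\frac12\}\times\{0,1\}^n$. Put $m_j=\kappa_0\cdots\kappa_j$. Call $\omega$ *admissible* if no two consecutive $\kappa_j$ equal $2$ and $\sum_jm_j<\infty$. In this case let
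$$y(\omega)=\frac{\sum_jm_jd_j}{\frac12+\sum_jm_j}.$$

**Lemma 7.** *There is a compact set $\Omega\subset\Lambda^{\mathbb N}$ of admissible sequences such that $y(\Omega)=K$.*

**Proof.** If $K$ is compact, then $y(\omega)=\frac23\sum_j2^{-j-1}d_j$ is a continuous map onto $[0,\frac23]^n$, and we take $\Omega=y^{-1}(K)$.

Otherwise, let $(h_1,\dots,h_n)$ be a continuous map from a Polish space $\mathcal X$ onto $K$. Put $h_0=1-\sum_{i\geq1}h_i$ and $h=(h_0,\dots,h_n)$. All coordinates of $h$ lie in $[\frac1{3n},1]$. Adding $\max_i|\log h_i(x)-\log h_i(x')|$ to a bounded complete metric, we get a compatible complete metric for which each $\log h_i$ is 1-Lipschitz. Let $R>0$ bound this metric. Fix a sequence $(x_q)_{q\ge0}$ all of whose tails are dense in $\mathcal X$.

A binary sequence $\sigma=(\sigma_q)_{q\ge1}$ defines a walk starting from $\zeta_0=x_0$. At time $q$, the walk jumps to $x_q$ if $\sigma_q=1$ and $x_q$ is within $R2^{-k}$ of $\zeta_{q-1}$, where $k$ is the number of earlier jumps. Otherwise it stays put. Its total length is at most $2R$, so it converges to a point $\zeta(\sigma)$. Every $x\in\mathcal X$ is such a limit: let $\sigma_q=1$ exactly at times $q_1<q_2<\cdots$, chosen with $x_{q_k}$ within $R2^{-k-1}$ of $x$.

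Let $l_q$ be the length travelled up to time $q$, and put
$$\varphi^q=6n\,e^{l_q}h(\zeta_q).$$
Each coordinate of $\varphi^q$ is at least $2$ and is nondecreasing in $q$. The limit $\varphi$ is a positive multiple of $h(\zeta(\sigma))$.

We now write a sequence $\omega(\sigma)$ in stages $q=0,1,\dots$. Let $e_0=0$, and let $e_1,\dots,e_n$ be the unit vectors. Let $V_i$ be the sum of the $m_j$ over the letters written so far with $d_j=e_i$, plus $\frac12$ if $i=0$. At the start of stage $q$, the product of the $\kappa_j$ written will be $2^{-q}$, and $\varphi^q_i-V_i\ge2^{-q}$ for all $i$. This holds for $q=0$.

In stage $q$, treat $i=0,\dots,n$ in turn. As long as $\varphi^q_i-V_i\ge\frac52\,2^{-q}$, append the two letters $(\frac12,e_i)(2,e_i)$, which raises $V_i$ by $\frac32\,2^{-q}$. End the stage with the letter $(\frac12,e_0)$. We then have
$$2^{-q-1}\le\varphi^q_i-V_i<\tfrac52\,2^{-q}\qquad\text{for all }i,$$
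so the induction continues and $V\to\varphi$. Thus $\omega(\sigma)$ is admissible and $y(\omega(\sigma))=(h_1,\dots,h_n)(\zeta(\sigma))$.

Stages $0,\dots,q$ are nonempty and depend only on $\sigma_1,\dots,\sigma_q$. The map $\sigma\mapsto\omega(\sigma)$ is therefore continuous, and its image $\Omega$ is compact. ∎

### A.2 Random vectors

Consider points
$$w=(z_1,z_2,d,\xi_1,\xi_2)\in\{\pm1\}^2\times\{0,1\}^n\times[0,1]^7\times[0,1]^7.$$
A random such point is *balanced* if, for $k=1,2$, the sign $z_k$ is independent of $\xi_k$ and equals $1$ with probability $2/3$.

A *$k$-pair* is a set of integers $\{j,j+1\}$ with $j\equiv k\pmod 2$. Every integer lies in exactly one 1-pair and one 2-pair. A *chain* is a family $(w(j))_{j\in\mathbb Z}$, together with a probability $\mu$ on $\mathbb Z$, with the following property. The two members of each $k$-pair have the same $\xi_k$ and opposite $z_k$, and the member with $z_k=1$ has twice the probability of the other.

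**Lemma 8.** *There is a set $\mathcal W$ of such points, which is a union of polytopes with a total number of vertices bounded by a function of $n$, such that:*

*(a) Every balanced random point of $\mathcal W$ with a discrete law satisfies $\mathbb Ed\in K$. If $K$ is compact, discreteness is not needed.*

*(b) Every $y\in K$ equals $\mathbb E_\mu d$ for some chain in $\mathcal W$.*

**Proof.** *A machine that tests membership in $\Omega$.* The set $\Omega$ is closed and omits the constant sequence $(\frac12,0)$. So there is an infinite list of nonempty words such that $\omega\in\Omega$ if and only if $\omega$ begins with none of them. Let $\tau_0$ be their concatenation, each word being followed by a separator $\#$.

A state is $\xi=(\omega,\omega',\omega'',\tau,b,\theta)$. Its first three entries are sequences in $\Lambda$, $\tau$ is a sequence in $\Lambda\cup\{\#\}$, $b\in\{0,1\}$, and $\theta\in\mathbb R/\mathbb Z$. Let $(\kappa(\xi),d(\xi))$ be the first letter of $\omega''$. The state is *illegal* if the first two letters of $\omega''$ both have $\kappa=2$, or if $\tau$ begins with $\#$ and $b=0$.

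The successor $f(\xi)$ of a legal state keeps $\omega$, shifts $\omega''$ and $\tau$, and adds $\sqrt2$ to $\theta$. The remaining entries change as follows.

- If $\tau$ began with $\#$, then $(\omega',b)$ is reset to $(\omega,0)$.
- Otherwise $\omega'$ is shifted. The bit $b$ becomes $1$ if $\omega'$ and $\tau$ began with different letters, and is unchanged if not.

Started at $\iota(\omega)=(\omega,\omega,\omega,\tau_0,0,0)$, the machine compares $\omega$ with each listed word. It stays legal forever if and only if $\omega\in\Omega$.

*Making the machine piecewise affine.* We use the usual coding of sequences by real numbers (Moore, 1990; Siegelmann and Sontag, 1994). For an alphabet $\{0,\dots,r-1\}$, code $(c_j)$ by $\sum_j2c_j(2r)^{-j-1}$. Say that a real number $x$ *begins with $c$* if $2rx-2c\in[0,1]$, and call $2rx-2c$ its shift. These conditions define disjoint closed intervals, and a number all of whose iterated shifts are defined is a code. Identify $\mathbb R/\mathbb Z$ with the boundary of the unit square, proportionally to arc length.

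States are now points of $[0,1]^7$. Let $\Delta$ consist of all points at which $b\in\{0,1\}$, $\theta$ is on the boundary of the square, the letters read by the machine are defined, and the state is legal. Then $\Delta$ is a finite union of polytopes on each of which $f$ is affine and $\kappa,d$ are constant. For $x\in[0,1]$, the orbit of $\iota(x)$ stays in $\Delta$ if and only if $x$ codes an element of $\Omega$.

*Definition of $\mathcal W$.* Given $w$ with $\xi_1,\xi_2\in\Delta$, call the index $k$ *outgoing* if $(z_k,\kappa(\xi_k))$ is $(1,\frac12)$ or $(-1,2)$, and *incoming* otherwise. Such a point belongs to $\mathcal W$ in two cases:

1. Both indices are outgoing, $d=0$, and $\xi_1=\xi_2=\iota(x)$ for some $x$.
2. Exactly one index $k$ is incoming, $d=d(\xi_k)$, and $\xi_{3-k}=f(\xi_k)$.

Given the alphabet, $K$ enters these conditions only through the number coding $\tau_0$. This gives the bound on the size of $\mathcal W$.

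*Proof of (b).* Choose $\omega\in\Omega$ with $y(\omega)=y$. Let $\mu$ be proportional to $1$ at $0$ and to $m_j$ at $\pm(j+1)$. For $j\ge0$, attach the state $f^j(\iota(\omega))$ to the pairs $\{j,j+1\}$ and $\{-j-1,-j\}$.

At each integer, let $\xi_k$ be the state of its $k$-pair, and let $z_k=1$ if and only if it is the heavier member of that pair. Put $d=0$ at $0$ and $d=d_j$ at $\pm(j+1)$. In each $k$-pair, $k$ is outgoing at the member nearer to $0$ and incoming at the other. This is a chain in $\mathcal W$, and $\mathbb E_\mu d=y(\omega)$.

*Proof of (a).* Define finite measures on $\Delta$ by
$$\nu(E)=\sum_k\Pr(k\text{ outgoing},\ \xi_k\in E),\qquad\nu_0(E)=\Pr(\text{case 1},\ \xi_1\in E).$$
Balancedness gives $\sum_k\Pr(k\text{ incoming},\ \xi_k\in E)=\int_E\kappa\,d\nu$. Let $\Phi\lambda$ denote the image under $f$ of the measure $\kappa\lambda$. By the definition of $\mathcal W$,
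$$\nu=2\nu_0+\Phi\nu,\qquad1=\nu_0(\Delta)+\int\kappa\,d\nu,\qquad\mathbb Ed=\int\kappa(\xi)\,d(\xi)\,\nu(\mathrm d\xi).\tag{2}$$
Iterating the first equation gives $\nu^*:=2\sum_{j\ge0}\Phi^j\nu_0\le\nu$. In particular each $\Phi^j\nu_0$ is carried by $\Delta$, so $\nu_0$ is carried by $\iota(\Omega)$.

The remainder $\lambda=\nu-\nu^*$ satisfies $\Phi\lambda=\lambda$. We claim that $\lambda=0$. If $K$ is compact, this holds because $\Phi$ halves the total mass.

In the other case, $\lambda$-almost every orbit stays in $\Delta$. Along such an orbit, no two consecutive values of $\kappa$ equal $2$, so every product of consecutive values is at most $2$. Hence $\lambda=\Phi^j\lambda$ implies
$$\lambda(\theta=s)\le2\,\lambda(\theta=s-j\sqrt2)\qquad\text{for all }s\in\mathbb R/\mathbb Z,\ j\ge0.$$
The events on the right are disjoint and $\lambda$ is finite, so $\lambda(\theta=s)=0$ for all $s$. Since $\lambda\le\nu$ is discrete, $\lambda=0$.

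Substituting $\nu=\nu^*$ in (2), we obtain
$$1=\int\Big(1+2\sum_jm_j\Big)d\nu_0,\qquad\mathbb Ed=\int y(\omega)\Big(1+2\sum_jm_j\Big)d\nu_0.$$
So $\mathbb Ed$ is the mean of a random vector with values in $K$. In finite dimension such a mean belongs to the convex set $K$, whether or not $K$ is closed. ∎

### A.3 Behaviors

Balancedness will be enforced by a tilted CHSH inequality (Acín et al., 2012). The sum of squares used below is in Bamps and Pironio (2015). The idea of applying this inequality along two interlaced pairings is taken from Coladangelo and Stark (2018). Let $X,Z$ be the real Pauli matrices. An *involution* is a self-adjoint operator with square $1$, that is, a projective measurement of a sign.

**Lemma 9.** *Let $A,F,B,B'$ be involutions, the first two commuting with the last two. Put*
$$C=\tfrac{\sqrt{17}}2(B+B'),\qquad D=\tfrac{\sqrt{17}}2(B-B').\tag{3}$$
*The operator*
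$$\big[3+C/3-A(1+C)\big]+\big[3-C/3-FD\big]\tag{4}$$
*has nonnegative expectation in every state $\psi$. If the expectation is zero, then*
$$C\psi=3A\psi,\qquad FD\psi=(3-A)\psi,\qquad D^2\psi=8\psi.\tag{5}$$
*This is impossible if $A,F,B,B'$ are scalars.*

*The expectation is zero for $\psi_0=\sqrt{2/3}\,|00\rangle+\sqrt{1/3}\,|11\rangle$, with $A=Z$, $F=X$ on the first factor and $B,B'=(3Z\pm\sqrt8X)/\sqrt{17}$ on the second. For these $B,B'$, each bracket in (4) is a positive operator whenever $A$ and $F$ are replaced by signs.*

**Proof.** The operator (4) is $6-I$, where $I=A(1+C)+FD$. Let $J=F(1-C)-AD$. From $C^2+D^2=17$ and $CD+DC=0$ we get
$$I^2+J^2=36,\qquad(1+C)I-DJ=A(18+2C).$$
The first identity gives $\langle I\rangle\le6$, and equality forces $I\psi=6\psi$ and $J\psi=0$. The second then gives $(3-A)(3A-C)\psi=0$. As $3-A$ is invertible, $C\psi=3A\psi$. The rest of (5) follows from $I\psi=6\psi$ and $D^2=17-C^2$. For scalars, $C\in\{0,\pm\sqrt{17}\}$, so $C\ne3A$.

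In the example, $C=3Z$, $D=\sqrt8X$, and $\langle I\rangle=\frac13+3+\frac83=6$. For $a=\pm1$, the brackets become $(3-a)(1-aZ)$ and $3-Z-a\sqrt8X$, which are positive. ∎

When (4) is used as a loss, each bracket is charged to the type of player 1 who measures the corresponding operator, $A$ or $F$. The last assertion of the lemma is then condition (1).

**A linear system.** Let $V_1,\dots,V_r$ be the vertex sets of the polytopes forming $\mathcal W$. A point $w$ is in $\mathcal W$ if and only if there are $b_k\in\{0,1\}$ and $\lambda_{kv}\in[0,1]$ such that
$$w=\sum_k\sum_{v\in V_k}\lambda_{kv}v,\qquad\sum_{v\in V_k}\lambda_{kv}=b_k,\qquad\sum_kb_k=1.$$
After rescaling the auxiliary variables, this is a finite system of equations
$$\sum_xc_x\,x+\sum_sc_s\,s=c\tag{6}$$
in *real variables* $x\in[-1,1]$ and *sign variables* $s\in\{\pm1\}$. The coordinates of $\xi_1,\xi_2$ are real variables. The signs $z_1,z_2$ and $2d_i-1$, $1\le i\le n$, are sign variables; here $d_i$ is the $i$-th coordinate of $d$.

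**Types and actions.** Each sign variable is a *symbol*, and each real variable $x$ gives three symbols $x^0,x^+,x^-$. A *context* is a nonempty set of symbols containing at most one symbol of each variable. We also use two special symbols $F_1,F_2$, which belong to no context.

The types of player 1 are the contexts and the pairs $\{F_k,\gamma\}$, where $\gamma$ is a symbol of a coordinate of $\xi_k$. His action assigns a sign to every symbol, and only the symbols in his type matter. The types of player 2 are the contexts and four further types $(k,0),(k,1)$, $k=1,2$. Her action is one sign. All these sets have sizes bounded by a function of $n$.

Represent a commuting behavior by a vector $\psi$ and projective measurements. Let $A^Q_\gamma$ be the involution giving the sign that type $Q$ of player 1 assigns to $\gamma$, and put $A^Q=\prod_{\gamma\in Q}A^Q_\gamma$. Let $B^Q$ be the involution of type $Q$ of player 2. For singleton contexts we write $A_\gamma$ and $B_\gamma$. Define $C_k,D_k$ by (3) from the involutions of types $(k,0)$ and $(k,1)$.

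Let $Q_0$ be the context consisting of all the $x^0$. Let $Q_x^\pm$ be obtained from it by replacing $x^0$ with $x^\pm$. To each equation (6), associate the formal combination of contexts
$$\sum_Qc_Q[Q]:=\sum_x\frac{c_x}2\big([Q_x^+]+[Q_x^-]\big)+\sum_sc_s[Q_0\cup\{s\}]-c\,[Q_0],$$
and the operators $L^A=\sum_Qc_QA^Q$ and $L^B=\sum_Qc_QB^Q$.

**The loss.** Choose $\ell$ so that $\mathbb E\ell$ is the expectation of the sum of the following terms:

- **(L1)** $1-A^Q_\gamma B_\gamma$, for each type $Q$ of player 1 and each non-special $\gamma\in Q$;
- **(L2)** $L^AL^B+\big(\sum_Qc_Q^2\big)\sum_Q(1-A^QB^Q)$, for each equation (6), the sums running over contexts;
- **(L3)** the operator (4) with $A=A_{z_k}$, $F=A^Q_{F_k}$, $C=C_k$, $D=D_k$, for each type $Q=\{F_k,\gamma\}$.

Precisely, each expression $1-AB$ and each product in $L^AL^B$ is charged to the pair of types that it involves. The brackets in (L3) are charged to the types $\{z_k\}$ and $Q$ of player 1, their terms without an operator of player 2 being charged to her type $(k,0)$. Everything is multiplied by $|T|$. The terms (L1) are the usual consistency tests of constraint system games (see Cleve et al., 2017).

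For $i=1,2$, the $j$-th coordinate of $g^i$ is $|T_i|$ if player $i$ has type $\{2d_j-1\}$ and answers $+1$. It is $0$ otherwise.

**Proof of Lemma 3(a).** The expectation of (L1) is $\frac12\|(A^Q_\gamma-B_\gamma)\psi\|^2$. By the Cauchy–Schwarz inequality,
$$\tfrac12\|(L^A-L^B)\psi\|^2\le\Big(\sum_Qc_Q^2\Big)\sum_Q\langle1-A^QB^Q\rangle.$$
So the expectation of (L2) is at least $\frac12\|L^A\psi\|^2+\frac12\|L^B\psi\|^2$. By Lemma 9, the expectation of (L3) is nonnegative. It is positive for every pure strategy profile, hence for every local behavior.

**Proof of Lemma 3(b).** Suppose that $\mathbb E\ell=0$. Then $A^Q_\gamma\psi=B_\gamma\psi$ for non-special $\gamma$, each $L^A\psi$ is zero, and (5) holds for each term (L3). From (5),
$$8A^Q_{F_k}\psi=A^Q_{F_k}D_k^2\psi=D_k(3-C_k/3)\psi,$$
which does not depend on $Q$.

Let $\mathcal B$ be the algebra generated by the involutions of player 2, and let $H_0$ be the closure of $\mathcal B\psi$. Every $A^Q_\gamma$ commutes with $\mathcal B$ and maps $\psi$ into $\mathcal B\psi$, so it preserves $H_0$. Moreover, a polynomial in these operators which annihilates $\psi$ vanishes on $H_0$.

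We now work on $H_0$. There $L^A=0$, and $A^Q_\gamma$ does not depend on $Q$; call it $A_\gamma$, also when $\gamma=F_k$. Symbols of different variables share a context, so their operators commute. Likewise, $A_{F_k}$ commutes with the operators of the symbols of the coordinates of $\xi_k$.

For a real variable $x$, let $\hat x$ be the self-adjoint part of $\frac12(A_{x^+}+A_{x^-})A_{x^0}$. For a sign variable, let $\hat s=A_s$. These are commuting self-adjoint contractions, and $\hat s^2=1$. Taking the self-adjoint part of $L^AA^{Q_0}=0$ gives
$$\sum_xc_x\hat x+\sum_sc_s\hat s=c.$$
Their joint spectral measure in the state $\psi$ is therefore the law of a random solution of the linear system. This defines a random point of $\mathcal W$, with $\mathbb Ed=\mathbb Eg^1=\mathbb Eg^2$.

This point is balanced. Indeed, let $\Pi$ be the spectral projection of an event depending only on $\xi_k$. It commutes with $A_{z_k}$, $A_{F_k}$ and $D_k$. By (5),
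$$8\langle\Pi\rangle=\|\Pi A_{F_k}D_k\psi\|^2=\|\Pi(3-A_{z_k})\psi\|^2=10\langle\Pi\rangle-6\langle\Pi A_{z_k}\rangle.$$
Thus $\mathbb E(z_k\mid\xi_k)=1/3$. If $K$ is compact, Lemma 8(a) concludes the proof.

It remains to show that the law is discrete when the behavior is quantum. Take $\psi\in H_1\otimes H_2$, and let $\rho_1$ be its reduced density operator on $H_1$. For non-special $\gamma$ and any bounded $Y$ on $H_1$,
$$\langle YA_\gamma\rangle=\langle YB_\gamma\rangle=\langle B_\gamma Y\rangle=\langle A_\gamma Y\rangle.$$
Hence the singleton operator $A_\gamma$ commutes with $\rho_1$. Define $\hat x,\hat s$ on $H_1$ by the same formulas as before. They preserve each eigenspace of $\rho_1$ with positive eigenvalue. Their commutators annihilate $\psi$, and hence vanish on these eigenspaces. The eigenspaces are finite-dimensional, so the operators can be diagonalized simultaneously on each of them. This gives a discrete law on a cube with the same moments as the law above. The two laws coincide, and Lemma 8(a) applies.

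**Proof of Lemma 3(c).** Take a chain with $\mathbb E_\mu d=y$, and extend each $w(j)$ to a solution $(x(j),s(j))$ of the linear system. Give each player the space $\ell^2(\mathbb Z)$, tensored with one copy of $\mathbb C^2$ for each real variable. Let
$$\psi=\Big(\sum_j\sqrt{\mu(j)}\,|jj\rangle\Big)\otimes\bigotimes_x\frac{|00\rangle+|11\rangle}{\sqrt2}.$$
Represent the symbols on each side as follows. On the component indexed by $j$, the symbol $s$ acts as the scalar $s(j)$, while $x^0$ and $x^\pm$ act on the factor of $x$ as
$$Z\qquad\text{and}\qquad x(j)Z\pm\sqrt{1-x(j)^2}\,X.$$
The symbol $F_k$ exchanges the two members of every $k$-pair. It anticommutes with $z_k$. It commutes with the symbols of $\xi_k$, because $\xi_k$ is constant on $k$-pairs.

Player 1 jointly measures the symbols in his type. Player 2 measures the product of the symbols in her context. At types $(k,0)$ and $(k,1)$, she measures $(3z_k\pm\sqrt8F_k)/\sqrt{17}$.

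The non-special symbols and their products within a context are real symmetric operators preserving $j$. Each therefore has the same effect on $\psi$ from either side. Since $(x^++x^-)/2=x(j)\,x^0$ on component $j$, equation (6) gives $L^A=L^B=0$ as operators. Thus (L1) and (L2) have zero expectation.

For each $k$, identify $\ell^2(\mathbb Z)$ with $\mathbb C^2\otimes\ell^2(\{k\text{-pairs}\})$, listing the heavier member of each pair first. Then $z_k$ and $F_k$ become $Z$ and $X$, and $\psi$ has $\psi_0$ as a tensor factor. By Lemma 9, (L3) has zero expectation. So $\mathbb E\ell=0$, and $\mathbb Eg^1=\mathbb Eg^2=\mathbb E_\mu d=y$.

Finally, fix a type and an action of player 1. The operator in (1) is a sum of multiples of the operators $L^B=0$, nonnegative multiples of operators $1\pm B^Q$, and positive multiples of the brackets in Lemma 9. It is therefore positive. ∎

## Appendix B. Proof of Proposition 1

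A correlated equilibrium $\mu$ is a quantum equilibrium for the diagonal state $\sum_s\mu(s)|s\rangle\langle s|$, because a measurement on this state is just a randomized response to the recommendation. Hence $NEP\subset CEP\subset QEP$, and these sets are nonempty. All five sets are bounded. Convexity of the last four follows by taking direct sums of devices, which amounts to a public lottery.

A density operator is a trace-norm limit of density operators supported on products of finite-dimensional subspaces. Replacing it by such an approximation changes the payoffs of all profiles by a uniformly small amount. Compressing the measurements to these subspaces gives $QEP\subset LEP$. The set $LEP$ is closed by a diagonal argument.

To see that $QEP$ is analytic, embed each $H_i$ in $\ell^2(\mathbb N)$. Give density operators the trace norm and measurements the strong operator topology. The pairs formed by a state and a profile then make up a Polish space, on which payoffs are continuous. For each fixed deviation, being unprofitable is a closed condition. So the equilibria form a closed subset, and $QEP$ is its continuous image.

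It remains to show that $OEP$ is closed and contains $LEP$. A quantum device becomes a commuting device when its state is purified on an extra factor that no player holds. It thus suffices to consider a limit $y$ of payoffs of $\epsilon_k$-equilibria with commuting devices, where $\epsilon_k\to0$.

Let $\mathcal C$ be the universal unital C\*-algebra generated by one measurement for each player and type, those of different players commuting. Let $\mathcal C_i$ be the subalgebra generated by the measurements of player $i$. Each $\epsilon_k$-equilibrium defines a state on $\mathcal C$. Take a weak\* cluster point and its GNS representation, and give player $i$ the weak closure of the image of $\mathcal C_i$. The generators form a profile with payoff $y$.

A measurement in $\mathcal C_i$ is an available deviation in each of the original devices, so it is unprofitable in the limit. Now take any measurement in the weak closure. By Kaplansky's density theorem, the column of its square roots is a strong limit of images of contractive columns $(c_a)$ with entries in $\mathcal C_i$. The elements $c_a^*c_a$, with $1-\sum_ac_a^*c_a$ added to one of them, form measurements in $\mathcal C_i$ whose images converge weakly to the given one. This deviation is therefore unprofitable too, and $y\in OEP$. ∎

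## References

Abbott, A. A., M. Mhalla and P. Pocreau (2024), "Improving social welfare in non-cooperative games with different types of quantum resources", *Quantum* **8**; arXiv:2211.01687.

Acín, A., S. Massar and S. Pironio (2012), "Randomness versus nonlocality and entanglement", *Physical Review Letters* **108**, 100402.

Auletta, V., D. Ferraioli, A. Rai, G. Scarpa and A. Winter (2021), "Belief-invariant and quantum equilibria in games of incomplete information", *Theoretical Computer Science* **895**; arXiv:1605.07896.

Aumann, R. (1974), "Subjectivity and correlation in randomized strategies", *Journal of Mathematical Economics* **1**, 67–96.

Bamps, C. and S. Pironio (2015), "Sum-of-squares decompositions for a family of Clauser-Horne-Shimony-Holt-like inequalities and their application to self-testing", *Physical Review A* **91**, 052111.

Brunner, N. and N. Linden (2013), "Connection between Bell nonlocality and Bayesian game theory", *Nature Communications* **4**, 2057.

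Cleve, R., L. Liu and W. Slofstra (2017), "Perfect commuting-operator strategies for linear system games", *Journal of Mathematical Physics* **58**, 012202.

Coladangelo, A. and J. Stark (2018), "Unconditional separation of finite and infinite-dimensional quantum correlations", arXiv:1804.05116.

Fritz, T. (2012), "Tsirelson's problem and Kirchberg's conjecture", *Reviews in Mathematical Physics* **24**, 1250012.

Fu, H., C. A. Miller and W. Slofstra (2021), "The membership problem for constant-sized quantum correlations is undecidable", arXiv:2101.11087.

Ji, Z., A. Natarajan, T. Vidick, J. Wright and H. Yuen (2020), "MIP\* = RE", arXiv:2001.04383.

La Mura, P. (2005), "Correlated equilibria of classical strategic games with quantum signals", *International Journal of Quantum Information* **3**, 183–188.

Lehrer, E., E. Solan and Y. Viossat (2011), "Equilibrium payoffs of finite games", *Journal of Mathematical Economics* **47**, 48–53; arXiv:0902.2770.

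Levy, Y. J. (2016), "Projections and functions of Nash equilibria", *International Journal of Game Theory* **45**, 435–459.

Moore, C. (1990), "Unpredictability and undecidability in dynamical systems", *Physical Review Letters* **64**, 2354–2357.

Siegelmann, H. T. and E. D. Sontag (1994), "Analog computation via neural networks", *Theoretical Computer Science* **131**, 331–360.

Slofstra, W. (2019), "The set of quantum correlations is not closed", *Forum of Mathematics, Pi* **7**, e1.

Vigeral, G., "A characterization of sets of equilibrium payoffs of finite games with at least 3 players", preprint, CEREMADE.

Vigeral, G. and Y. Viossat (2016), "Semi-algebraic sets and equilibria of binary games", *Operations Research Letters* **44**, 19–24.

Wang, Y. X., G. Scarpa and A. Winter (2026), "Playing Bayesian games better with separable quantum states than with any classical correlation", arXiv:2607.09477.
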